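# Doubly logarithmic limits of a two-run convergence criterion for parametric seismic fragility curve estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauchy, Feau and Garnier estimate seismic fragility curves by adaptive importance sampling. They decide whether asymptotic confidence regions may be used by comparing two independent runs through a chi-square statistic. We determine how much such a criterion can certify for a parameter of dimension $m\ge2$.

We first consider the linearized statistic, with known asymptotic covariance. Suppose that its law is within $\eta$ of $\chi^2(m)$, and set $\tau=1/\log\log(1/\eta)$. After removal of a deterministic bias, the coverage error is $O(\tau)$ for confidence intervals, $O(\tau^2)$ for the ellipsoid of one run, and $O(\tau^3)$ for the ellipsoid that pools both runs. A single family of distributions shows that the three orders are sharp. Certifying an interval coverage error of at most $\delta$ from replications of the statistic therefore takes $\exp\exp(\Theta(1/\delta))$ pairs of runs.

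We also realize the lower bound in the lognormal fragility model, with the original estimator and statistic. The sampling rule of this example is tuned to the true curve, and its densities are arbitrarily close to the limiting density of the original algorithm.

## 1. Introduction

A seismic fragility curve gives the probability that a structure fails as a function of the intensity of the ground motion. It is usually described by a lognormal model with two parameters [1]. Each observation may cost a nonlinear mechanical simulation, so samples are small and the estimation uncertainty matters. Both frequentist [2] and Bayesian [3, 4] methods have been developed to quantify it.

Importance Sampling based Active Learning (IS-AL) was introduced for this purpose by Gauchy, Feau and Garnier [2]. Building on [5], they prove that their estimator is asymptotically normal and derive confidence ellipsoids. They also propose a statistic $\widehat W_n$, computed from two independent runs, which converges to a $\chi^2(m)$ law. Agreement with this law is used as the signal that normality has been reached and that the ellipsoids have nearly their nominal coverage.

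This use of $\widehat W_n$ calls for a quantitative converse to the limit theorem. To first order, $\widehat W_n$ is half the squared distance between the normalized errors $Z_1,Z_2$ of the two runs. Suppose that its whole distribution is known to be within $\eta$ of $\chi^2(m)$. How large can the coverage errors be? The answer limits every improvement of the criterion obtained by replicating it or by changing its decision rule.

For $m=1$, the law of $|Z_1-Z_2|$ determines that of $Z_1-Z_2$, and the question is the stability problem for Cramér's theorem [6]. Sapogov [7] bounds the distance to a normal law by a quantity of order $(\log(1/\eta))^{-1/2}$, and Maloshevskii [8] shows that this order is sharp for general summands. Bobkov, Chistyakov and Götze [9] obtain optimal logarithmic estimates in information distances for regularized laws, with examples built from differences of identically distributed variables.

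For $m\ge2$, which includes the lognormal model, the direction of $Z_1-Z_2$ is lost and these results do not apply. The characterizations by interpoint distances in [10, 11] also use distances between points drawn from the two laws under comparison, and [12] works within families of Gaussian mixtures. The exact case $\eta=0$ follows from classical facts. The projections of $Z_1-Z_2$ have positive definite laws whose average is Gaussian. By Hardy's uncertainty principle [13], the Gaussian is extremal among nonnegative positive definite functions [14, Proposition 4.1], and Cramér's theorem then applies. Our subject is the case $\eta>0$, for which we know of no earlier sharp estimate.

We show that losing the direction costs a second logarithm. With $\tau=1/\log\log(1/\eta)$, the worst coverage errors of the three kinds of confidence region considered in [2] are, after removal of a bias, exactly of order $\tau$, $\tau^2$ and $\tau^3$. The lower bound comes from an explicit construction based on Mittag-Leffler functions. We then show that the constructed law is the limit of a weighted least squares fragility estimator under a suitable adaptive sampling rule.

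Section 2 recalls the criterion and defines the coverage errors. Section 3 explains the ideas of the construction. Section 4 states and discusses the results, whose proofs are in the appendices.

## 2. The two-run convergence criterion: a statistical framework

### 2.1. Weighted estimators for the lognormal model

The log-intensity $X$ has density $p$ on a compact set $\mathcal X$, and $S\in\{0,1\}$ indicates failure. The fragility curve $\mu(x)=\mathbb E[S\mid X=x]$ is approximated by
$$f_\theta(x)=\Phi\Big(\frac{x-\log\alpha}{\beta}\Big),\qquad \theta=(\alpha,\beta)\in\Theta .$$
Let $\ell_\theta(x,s)=(s-f_\theta(x))^2$, and let $\theta_*$ minimize $\mathcal R(\theta)=\mathbb E\,\ell_\theta(X,S)$. Dots denote derivatives in $\theta$.

In a run of size $n$, the point $X_i$ is drawn from a density $q_i$ that may depend on the past, and a simulation returns $S_i$. The estimator $\widehat\theta_n$ minimizes
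$$\widehat R_n(\theta)=\frac1n\sum_{i=1}^n\frac{p(X_i)}{q_i(X_i)}\,\ell_\theta(X_i,S_i)+\frac{\beta_{\rm reg}}{n\beta}.$$
IS-AL takes for $q_i$ the following density, evaluated at the current estimate of $\theta$:
$$q_{\theta,\varepsilon}=\varepsilon p+(1-\varepsilon)q_\theta,\qquad q_\theta\propto p\sqrt{f_\theta(1-f_\theta)^4+(1-f_\theta)f_\theta^4}.$$
Put $q_*=q_{\theta_*,\varepsilon}$ and $\ddot{\mathcal R}=\ddot{\mathcal R}(\theta_*)$. The asymptotic covariance of IS-AL is
$$G=\ddot{\mathcal R}^{-1}V(q_*)\ddot{\mathcal R}^{-1},\qquad V(q)=\mathbb E\Big[\frac{p(X)}{q(X)}\,\dot\ell_{\theta_*}\dot\ell_{\theta_*}^T\Big].$$
Its estimator $\widehat G_n$ uses the weighted empirical Hessian and the matrix
$$\widehat V_n=\frac1n\sum_{i=1}^n\frac{p(X_i)^2}{q_{\widehat\theta_n,\varepsilon}(X_i)\,q_i(X_i)}\,\big(\dot\ell_{\widehat\theta_n}\dot\ell_{\widehat\theta_n}^T\big)(X_i,S_i).$$
For two independent runs, indexed by 1 and 2, the statistic of [2] is
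$$\widehat W_n=\frac n8\,d_n^T\Big(\frac{\widehat V_{n,1}+\widehat V_{n,2}}2\Big)^{-1}d_n,\qquad d_n=\dot{\widehat R}_{n,1}(\widehat\theta_{n,2})-\dot{\widehat R}_{n,2}(\widehat\theta_{n,1}).$$
In terms of the normalized errors $Z_{n,j}=\sqrt n\,G^{-1/2}(\widehat\theta_{n,j}-\theta_*)$, the Taylor expansion behind the chi-square limit reads
$$\widehat W_n=\tfrac12|Z_{n,1}-Z_{n,2}|^2+o_{\mathbb P}(1).\tag{1}$$

### 2.2. Coverage errors

We now allow any parameter dimension $m\ge2$. Let $Z_1,Z_2$ be independent with an arbitrary common law $\nu$ on $\mathbb R^m$, and let
$$W=\tfrac12|Z_1-Z_2|^2 .$$
We write $d_K(\nu)$ and $d_{TV}(\nu)$ for the Kolmogorov and total variation distances between the law of $W$ and $\chi^2(m)$. Throughout, $N$ is a standard Gaussian vector with density $\gamma$.

The statistic $W$ is unchanged when $\nu$ is translated, so it cannot detect a bias. We therefore measure coverage relative to a center $b\in\mathbb R^m$:
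$$\begin{aligned}
\Delta_1(\nu,b)&=\sup_{|\omega|=1,\ I\text{ interval}}\big|\mathbb P(\omega\cdot(Z_1-b)\in I)-\mathbb P(\omega\cdot N\in I)\big|,\\
\Delta_2(\nu,b)&=\sup_{r>0}\big|\mathbb P(|Z_1-b|\le r)-\mathbb P(|N|\le r)\big|,\\
\Delta_3(\nu,b)&=\sup_{r>0}\big|\mathbb P(|Z_1+Z_2-2b|\le\sqrt2\,r)-\mathbb P(|N|\le r)\big|.
\end{aligned}$$
The first quantity concerns confidence intervals for linear functions of the parameter. The second concerns the ellipsoid of one run [2, Section 4.3]. The third concerns the ellipsoid centered at the average of the two estimates [2, Section 4.4].

For small $\eta>0$ we always write
$$\tau=\frac1{\log\log(1/\eta)}.$$

## 3. Principles of the construction

This section fixes notation and gives an informal outline of the proofs.

For $\zeta\in\mathbb C^m$, let $\zeta^2=\sum_j\zeta_j^2$ and let $|\zeta|$ be the Hermitian norm. Brackets $\langle\cdot\rangle$ denote the average over $\omega$ in the real unit sphere. The departure of $\nu$ from normality is encoded by
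$$B(\zeta)=e^{-\zeta^2/2}\,\mathbb E\,e^{\zeta\cdot Z_1},$$
and $W$ is exactly chi-square when
$$\langle B(z\omega)B(-z\omega)\rangle=1\qquad(z\in\mathbb C).\tag{2}$$

For $m\ge2$, equation (2) has many entire solutions, because different spherical harmonics can compensate each other. The difficulty is positivity. The density associated with $B$ is $\gamma(x)\,\mathbb E B(x+iN)$, so we want $|B(x+iy)-1|$ to be at most a small multiple of $e^{|y|^2/32}$.

A perturbation built from $\sin(\lambda\zeta^2)$ satisfies such a bound only for $|x|$ up to order $1/\lambda$. We replace the sine by an entire function of order $1+\tau$, with $\lambda$ proportional to $\tau$. The resulting function of $\zeta^2$ still oscillates when $\zeta$ is imaginary, but it is bounded when $\zeta^2$ lies in a thin sector around the positive axis. The required bound then holds for $|x|$ up to order $e^{1/\tau}$. Correcting the density beyond that radius has a doubly exponentially small effect on $W$.

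The upper bound rests on a local form of Hardy's theorem, which shows that no perturbation does better.

## 4. Theoretical results

### 4.1. What the criterion certifies

**Theorem 1.** *Let $m\ge2$. There are $C,\eta_0>0$, depending only on $m$, with the following property. If $0<\eta\le\eta_0$ and $d_K(\nu)\le\eta$, then for some $b\in\mathbb R^m$,*
$$\Delta_j(\nu,b)\le C\tau^j,\qquad j=1,2,3.$$

No moment or density is assumed. The proof, in Appendix A, gives the bound $C\tau$ uniformly over all convex sets.

### 4.2. A matching lower bound

**Theorem 2.** *Let $m\ge2$ and $0<a<1/2$. There are $c,\eta_0>0$, depending only on $m$ and $a$, such that for every $0<\eta\le\eta_0$ there is a law $\nu$ with density $h\gamma$ satisfying:*

1. *$h$ is smooth, constant outside a compact set, and $|h-1|\le a$;*
2. *$d_{TV}(\nu)\le\eta$;*
3. *$\Delta_j(\nu,b)\ge c\tau^j$ for $j=1,2,3$ and every $b\in\mathbb R^m$.*

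The proof is in Appendix B. The orders in Theorem 1 thus cannot be improved by using total variation, by choosing another center, or by assuming a density within a fixed factor of the Gaussian one.

### 4.3. Number of replications

Consider a test that observes independent copies of $W$. It must accept with probability at least $2/3$ when $\nu$ is standard Gaussian. It must accept with probability at most $1/3$ whenever $\inf_b\Delta_j(\nu,b)>\delta$. Let $M_j(\delta)$ be the smallest number of copies for which such a test exists.

**Corollary 3.** *For $m\ge2$, $j=1,2,3$ and all sufficiently small $\delta$,*
$$\exp\exp(c\,\delta^{-1/j})\le M_j(\delta)\le\exp\exp(C\,\delta^{-1/j}),$$
*where $c,C>0$ depend only on $m$.*

The proof is in Appendix C.

### 4.4. An example in the lognormal fragility model

The next result concerns the statistic $\widehat W_n$ itself, with its estimated covariance. Only the sampling rule differs from IS-AL.

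**Theorem 4.** *Assume that $\mathcal X$ is a compact interval, that $p$ is continuous and positive on it, and that $\Theta\subset(0,\infty)^2$ is a compact rectangle. Assume that $\mu=f_{\theta_*}$ with $\theta_*$ interior to $\Theta$. Fix $\varepsilon\in(0,1]$, $\beta_{\rm reg}\ge0$ and $0<a<1/2$.*

*There are $c,\eta_0>0$ such that, for every $0<\eta\le\eta_0$, there are adaptive sampling rules, depending on $n$ and $\theta_*$, with $|q_i/q_*-1|\le a$ at every step and with the following properties as $n\to\infty$:*

1. *$\widehat G_n\to G$ in probability, and $\sqrt n\,G^{-1/2}(\widehat\theta_n-\theta_*)$ converges in distribution to a centered law $\nu$ with a density;*
2. *$\widehat W_n$ converges in distribution to a law within total variation distance $\eta$ of $\chi^2(2)$;*
3. *$\Delta_j(\nu,0)\ge c\tau^j$ for $j=1,2,3$.*

The proof is in Appendix D. By the first property, the $\Delta_j(\nu,0)$ are the worst limiting coverage errors of the regions computed with $\widehat G_n$.

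### 4.5. Discussion of the scope of the results

Theorem 4 is compatible with the asymptotic normality of IS-AL proved in [2]. It shows that the criterion alone can hardly distinguish IS-AL from a nearby procedure whose confidence regions never become exact.

Theorem 1 applies at a fixed sample size once the remainder in (1) is controlled. Suppose that this remainder exceeds $t$ in absolute value with probability at most $t$. Since the $\chi^2(m)$ density is at most $1/2$, the Kolmogorov distances of $W$ and $\widehat W_n$ to $\chi^2(m)$ then differ by at most $2t$. The bias $b$ has to be controlled separately.

The results concern orders of magnitude of absolute coverage errors. Our constant $c$ is small, and we do not claim large errors in the test cases of [2]. The results also give a further reason to use the pooled ellipsoid: of the three regions, it is the one that the criterion certifies best.

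## 5. Conclusion

For two or more parameters, the linearized two-run criterion controls coverage, up to a bias, at a doubly logarithmic rate and no faster. The sharp exponents are 1 for intervals, 2 for the ellipsoid of one run and 3 for the pooled ellipsoid. The obstruction already appears for adaptive importance sampling in a correctly specified lognormal model. A substantially better worst-case guarantee must therefore use more than the values of the statistic, such as the direction of the difference between the estimates or properties of the sampling rule.

## Appendix A. Proof of Theorem 1

Constants $c,C>0$ depend only on $m$ and may change from line to line. We take $\eta$ small and put
$$T=\sqrt{\log(1/\eta)},\qquad\text{so that}\qquad \tau=\frac1{2\log T}.$$
For the functions $B$, $\Psi$ and $P$ below, a subscript $k$ denotes the homogeneous Taylor term of degree $k$. Truncating in order to work with entire functions is the standard first step in the stability theory of Cramér's theorem [7, 9].

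### A.1. A local form of Hardy's theorem

The following lemma iterates a quantitative version of the sector argument in [13].

**Lemma A.** *Let $\log T\ge16$, and let $U$ be subharmonic near the disc $|w|\le T$. Suppose that $U(w)\le(|w|-\operatorname{Re}w)/2$ on the disc and that $U\le0$ on $[-T,0]$. Then*
$$U(w)\le\frac{32|w|}{\log T}\qquad(|w|\le\sqrt T).$$

*Proof.* Suppose that $U(w)\le t|w|$ for $|w|\le R$, where $0<t\le1$ and $R\le T$. This holds for $t=1$ and $R=T$. We claim that
$$U(w)\le t|w|/2\qquad(|w|\le Re^{-8/t}).$$
The hypotheses are invariant under conjugation, so it suffices to treat the upper half-plane. If $0\le\arg w\le t$, then $U(w)\le|w|\sin^2(t/2)\le t|w|/2$.

In the sector $t\le\arg w\le\pi$, $|w|\le R$, consider
$$U(w)-\tfrac12\tan(t/2)\operatorname{Im}w .$$
This function is at most $0$ on both radii and at most $tR$ on the arc. The map $w\mapsto(e^{-it}w/R)^{\pi/(\pi-t)}$ sends the sector onto the upper half of the unit disc. There the semicircle has harmonic measure at most $\frac4\pi\arctan s\le2s$ at a point of modulus $s$. Since $\pi/(\pi-t)\ge1+t/\pi$ and $\frac12\tan(t/2)\le t/3$, we get
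$$U(w)\le t|w|\Big(\frac13+2\big(|w|/R\big)^{t/\pi}\Big).$$
The claim follows because $\pi\log12<8$.

Iterating gives $U(w)\le2^{-k}|w|$ for $|w|\le Te^{-8\cdot2^k}$. Take the largest $k$ with $16\cdot2^k\le\log T$. ∎

### A.2. Truncation

We have $\mathbb P(|N|>r)\le2^{m/2}e^{-r^2/4}$, so $\mathbb P(|Z_1-Z_2|>3T)\le C\eta$. By Fubini's theorem, some ball of radius $3T$ has $\nu$-measure at least $1-C\eta$.

Condition $\nu$ on any such ball, and subtract the resulting mean. This changes $d_K$ by $O(\eta)$. Up to the corresponding translation of $b$, it also changes each $\Delta_j$ by $O(\eta)$. We may therefore assume
$$\mathbb EZ_1=0,\qquad |D|\le6T\ \text{ for }D=Z_1-Z_2,\qquad d_K(\nu)\le C\eta,$$
and prove the theorem with $b=0$.

Define $B$ as in Section 3, and let
$$\Psi(\zeta)=B(\zeta)B(-\zeta)=e^{-\zeta^2}\,\mathbb Ee^{\zeta\cdot D}.$$
With $J(z)=\langle e^{z\omega_1}\rangle$ we have
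$$e^{z^2}\langle\Psi(z\omega)\rangle=\mathbb EJ(z|D|),\qquad e^{z^2}=\mathbb EJ(z\sqrt2|N|),\qquad |J'(z)|\le e^{|z|}.$$
Integration by parts bounds the difference of the two expectations by
$$C\eta e^{6T|z|}+C\int_{6T}^\infty|z|e^{|z|r-r^2/8}\,dr .$$
Since $\eta=e^{-T^2}$, it follows that
$$\big|\langle\Psi(z\omega)\rangle-1\big|\le e^{-T}\qquad(|z|^2\le T).\tag{A.1}$$

### A.3. A bound in each direction

The function $\Psi$ is even, so $w\mapsto\Psi(\sqrt w\,\omega)$ is entire. Hence
$$U(w)=\log\Big(\tfrac12\big\langle|\Psi(\sqrt w\,\omega)|\big\rangle\Big)$$
is subharmonic. For real $x$ and $y$,
$$|\Psi((x+iy)\omega)|\le e^{y^2}\Psi(x\omega),\qquad \Psi(iy\omega)=|B(iy\omega)|^2\ge0 .$$
If $w=(x+iy)^2$, then $y^2=(|w|-\operatorname{Re}w)/2$. Thus (A.1) shows that $U$ satisfies the hypotheses of Lemma A, and
$$\langle|\Psi(z\omega)|\rangle\le2e^{C\tau|z|^2}\qquad(|z|\le T^{1/4}).$$
By Cauchy's formula, $\langle|\Psi_k|\rangle\le2e^{C\tau r^2}r^{-k}$ for $r\le T^{1/4}$.

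The homogeneous polynomials of degree $k$ form a rotation invariant space. Its reproducing kernel on the sphere is therefore bounded by its dimension, which is at most $2^{k+m-1}$. This gives $\sup_\omega|\Psi_k(\omega)|\le2^{k+m-1}\langle|\Psi_k|\rangle$. Taking $r=4|z|$ and summing over $k$, we obtain
$$|\Psi(z\omega)|\le Ce^{C\tau|z|^2}\qquad\text{for all }\omega\text{ and }|z|\le2R,\quad R=T^{1/5}.\tag{A.2}$$

We now pass from $\Psi$ to $B$. Fix $\omega$ and put $g(z)=B(z\omega)$. Since $Z_1$ is centered, $\mathbb Ee^{-x\omega\cdot Z_1}\ge1$ for real $x$. With $x=\operatorname{Re}z$, this gives
$$|\mathbb Ee^{z\omega\cdot Z_1}|\le\mathbb Ee^{x\omega\cdot Z_1}\le e^{x^2}\Psi(x\omega).$$
Hence $|g|\le e^{CR^2}$ on $|z|\le R$.

The zeros $z_l$ of $g$ in $|z|<R$ are zeros of $\Psi(z\omega)$. By (A.2) and $\Psi(0)=1$, they satisfy $|z_l|\ge c\tau^{-1/2}$. By Jensen's formula, at most $C\tau r^2$ of them lie in $|z|\le r$. Consequently
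$$\sum_l|z_l|^{-k}\le(C\sqrt\tau)^k\qquad(k\ge3).$$

Factor $g$ in the disc as
$$g(z)=e^{e(z)}\prod_l\frac{R(z_l-z)}{R^2-\bar z_lz},$$
with $e(\cdot)$ holomorphic. Then $\operatorname{Re}e(z)\le CR^2$ and $\operatorname{Re}e(0)\ge0$. By Carathéodory's inequality, the $k$-th Taylor coefficient of $e(\cdot)$ has modulus at most $CR^{2-k}$, which is at most $C\tau^{k/2}$ for $k\ge3$. The $k$-th coefficient of the logarithm of the $l$-th factor has modulus at most $2|z_l|^{-k}$.

Thus the $k$-th coefficient of $\log g$ has modulus at most $(C\sqrt\tau)^k$ for $k\ge3$. The coefficients of order 0 and 1 vanish. The coefficient of order 2 is $\Psi_2(\omega)/2$, which is $O(\tau)$ by (A.2). Summing the series yields
$$|B(z\omega)|\le C\qquad(|z|\le c\tau^{-1/2}).\tag{A.3}$$

### A.4. An Edgeworth expansion

Let $Y$ be either $Z_1$ or $(Z_1+Z_2)/\sqrt2$, and let $P(\zeta)=e^{-\zeta^2/2}\mathbb Ee^{\zeta\cdot Y}$. Thus $P(\zeta)$ is $B(\zeta)$ or $B(\zeta/\sqrt2)^2$. We have $P_0=1$ and $P_1=0$. By (A.3), the coefficients of $P_k$ are $O(\tau^{k/2})$ for $k\le7$. Set
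$$\psi=\sum_{k=0}^7P_k(-\nabla)\gamma .$$
We claim that
$$\sup_{K\text{ convex}}\Big|\mathbb P(Y\in K)-\int_K\psi\Big|\le C\tau^{7/2}.\tag{A.4}$$

Convolve both measures with the law of $\tau^5N$, and call the resulting densities $\tilde p$ and $\tilde\psi$. We compare Fourier transforms in three ranges.

- For $|\xi|\le c\tau^{-1/2}$, with $c$ small, (A.3) bounds their difference by $C\tau^4|\xi|^8e^{-|\xi|^2/2}$.
- For $c\tau^{-1/2}\le r\le\sqrt T$, we have $\langle|\mathbb Ee^{ir\omega\cdot Y}|\rangle\le2e^{-r^2/2}$. This follows from (A.1), together with the Cauchy–Schwarz inequality when $Y=Z_1$.
- For $|\xi|>\sqrt T$, the smoothing factor $e^{-\tau^{10}|\xi|^2/2}$ has integral $O(\tau^4)$.

The transform of $\psi$ also has absolute integral $O(\tau^4)$ outside the first range. Fourier inversion gives $\|\tilde p-\tilde\psi\|_\infty\le C\tau^4$.

Both densities have integral one, $\tilde p\ge0$, and $|\psi|+|\tilde\psi|\le Ce^{-|x|^2/4}$. Splitting the integral at $|x|=\tau^{-1/(2m)}$, we obtain
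$$\|\tilde p-\tilde\psi\|_1=2\int(\tilde\psi-\tilde p)_+\le C\tau^{7/2}.$$

It remains to remove the smoothing. We have $\|\tilde\psi-\psi\|_1\le C\tau^5$ and $\mathbb P(|\tau^5N|>\tau^4)\le C\tau^4$. Moreover, the $t$-neighborhood of the boundary of any convex set has Gaussian measure at most $Ct$ [15, Section 3]. Applying this with $t=\tau^4$ and the weight $e^{-|x|^2/4}$ proves (A.4).

### A.5. The three coverage errors

Since $\|\psi-\gamma\|_1\le C\tau$, the bound on $\Delta_1$ follows from (A.4).

For balls, averaging over rotations shows that any homogeneous polynomial $Q$ of even degree $k$ satisfies
$$\int_{|x|\le r}Q(-\nabla)\gamma=\langle Q\rangle\,\phi_k(r),\qquad \phi_k(r)=\int_{|x|\le r}(\nabla\cdot\nabla)^{k/2}\gamma .\tag{A.5}$$
For odd $k$ the integral vanishes. The functions $\phi_k$ are bounded.

By (A.1), $\langle\Psi_k\rangle=O(e^{-T})$ for $k\ge1$. We also have
$$\Psi_2=2B_2,\qquad \Psi_4=2B_4+B_2^2,\qquad \langle B(z\omega)^2\rangle=\langle\Psi(z\omega)\rangle+2\langle B_{\rm odd}(z\omega)^2\rangle,$$
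where $B_{\rm odd}=B_3+B_5+\cdots$. Hence, up to errors $O(e^{-T})$,
$$\begin{aligned}
Y=Z_1:&\qquad\langle P_2\rangle=0,\quad\langle P_4\rangle=-\tfrac12\langle B_2^2\rangle;\\
Y=\tfrac{Z_1+Z_2}{\sqrt2}:&\qquad\langle P_2\rangle=\langle P_4\rangle=0,\quad\langle P_6\rangle=\tfrac14\langle B_3^2\rangle .
\end{aligned}\tag{A.6}$$
Together, (A.4)–(A.6) give $\Delta_2\le C\tau^2$ and $\Delta_3\le C\tau^3$. ∎

## Appendix B. Proof of Theorem 2

Put
$$L=\log(1/\eta)=e^{1/\tau},\qquad\rho=1+\tau\le2,\qquad\lambda=10^{-4}\tau .$$
A small number $\kappa>0$ will be fixed in terms of $m$ and $a$. In B.1–B.4, constants depend on neither $\kappa$ nor $\eta$.

### B.1. A substitute for the sine function

Let $\mathcal M(z)=\sum_{k\ge0}z^k/\Gamma(1+k/\rho)$ be the Mittag-Leffler function of order $\rho$. For $\vartheta\in\{2\pi/3,5\pi/6\}$, let $\mathcal C_\vartheta$ consist of the rays $\arg t=\pm\vartheta/\rho$, $|t|\ge1$, and the unit arc joining them through 1, oriented by increasing argument. For $|z|>1$ off this contour, the classical representation [16, Theorem 1.1] is
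$$\mathcal M(z)=\frac{\rho}{2\pi i}\int_{\mathcal C_\vartheta}\frac{e^{t^\rho}}{t-z}\,dt+\rho\,e^{z^\rho}\,\mathbf 1_{\{|\arg z|<\vartheta/\rho\}} .$$
If $|z|\ge2$, one of the two contours is at distance at least $c$ from $z$, and its integral is bounded. If $|z|\le2$, the series is bounded. Uniformly in $\rho\in[1,2]$, we therefore have $|\mathcal M(z)|\le Ce^{\operatorname{Re}z^\rho}$ when $|\arg z|\le\pi/(2\rho)$, and $|\mathcal M(z)|\le C$ otherwise.

Define
$$F(v)=\frac{\Gamma(1+1/\rho)}{\sin(\pi/(2\rho))}\cdot\frac{\mathcal M(e^{i\pi/(2\rho)}v)-\mathcal M(e^{-i\pi/(2\rho)}v)}{2iv}.$$
This function is entire with real coefficients, and $F(0)=1$. It satisfies
$$|F(v)|\le\frac{Ce^{u(v)}}{1+|v|},\qquad u(v)=|v|^\rho\sin(\rho|\arg v|)\,\mathbf 1_{\{|\arg v|\le\pi/\rho\}}.\tag{B.1}$$
For real $v\ge2$, the function $u$ is uniformly bounded on the disc of center $v$ and radius $1/v$. Cauchy's estimate then shows that $|F'|\le C$ on $[0,\infty)$.

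The key inequality is
$$u(-\zeta^2)\le\frac\pi\tau\,|\zeta|^{2\tau}\,|\operatorname{Im}\zeta|^2\qquad(\zeta\in\mathbb C^m).\tag{B.2}$$
To prove it, put $v=-\zeta^2$ and $t=\pi-|\arg v|$. First,
$$\frac{|v|t^2}{\pi^2}\le|v|\sin^2\frac t2=\frac{|\zeta^2|-\operatorname{Re}\zeta^2}2\le|\operatorname{Im}\zeta|^2 .$$
Second, when $|\arg v|\le\pi/\rho$,
$$\sin(\rho|\arg v|)\le\pi-\rho|\arg v|=\rho t-\pi\tau\le\frac{\rho^2t^2}{4\pi\tau}\le\frac{t^2}{\pi\tau}.$$
These two bounds and $|v|\le|\zeta|^2$ give (B.2).

### B.2. An exact solution of equation (2)

We use a Wiener–Hopf factorization of
$$Q(z)=1-\kappa^2(z^4-z^6)F(-z^2)^6 .$$
For small $\kappa$, the function $g(y)=\log Q(iy)$ is real and even on $\mathbb R$. By B.1,
$$|g(y)|+|g'(y)|\le C\kappa^2(1+|y|)^{-3}.$$
Plancherel's theorem and the Cauchy–Schwarz inequality give $g(y)=\int e^{iyt}\check g(t)\,dt$, where $\check g$ is real and even and $\|\check g\|_1\le C\kappa^2$. Set
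$$A(z)=\exp\int_0^\infty e^{zt}\check g(t)\,dt\quad(\operatorname{Re}z\le0),\qquad A(z)=\frac{Q(z)}{A(-z)}\quad(\operatorname{Re}z\ge0).$$
The two definitions agree on the imaginary axis, so $A$ is entire by Morera's theorem. It has real coefficients and satisfies
$$A(0)=1,\qquad A(z)A(-z)=Q(z),\qquad|A(z)-1|\le C\kappa^2e^{6u(-z^2)}.$$
Write $A(z)=A_0(z^2)+zA_1(z^2)$. Using the maximum principle for $|w|\le1$, we obtain
$$|A_0(w)-1|+(1+|w|)^{1/2}|A_1(w)|\le C\kappa^2e^{6u(-w)}.\tag{B.3}$$

Since $m\ge2$, we may use the harmonic polynomials
$$H_1=c_1\zeta_1,\qquad H_2=c_2(\zeta_1^2-\zeta_2^2),\qquad H_3=c_3(\zeta_1^3-3\zeta_1\zeta_2^2).$$
The constants $c_k>0$ are chosen so that $1,H_1,H_2,H_3$ are orthonormal on the sphere. Define
$$\mathcal B(\zeta)=A_0(\zeta^2)+H_1(\zeta)A_1(\zeta^2)+\kappa\big(H_2(\zeta)+H_3(\zeta)\big)F(-\zeta^2)^3 .$$
Orthonormality gives
$$\langle\mathcal B(z\omega)\mathcal B(-z\omega)\rangle=A(z)A(-z)+\kappa^2(z^4-z^6)F(-z^2)^6=1.\tag{B.4}$$

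Write $y=\operatorname{Im}\zeta$. Since $|\zeta|^2\le|\zeta^2|+2|y|^2$, the bounds (B.1) and (B.3) imply
$$|\mathcal B(\zeta)-1|\le C\kappa(1+|y|)^3e^{6u(-\zeta^2)}.$$
Now apply (B.2), using $L^{2\tau}=e^2$ and $6\pi e^2\cdot10^{-4}<1/64$. This yields
$$|\mathcal B(\sqrt\lambda\,\zeta)-1|\le C\kappa\,e^{|y|^2/32}\qquad(|\zeta|\le L).\tag{B.5}$$

### B.3. A probability density

Let $\Pi$ be the Taylor polynomial of $\mathcal B(\sqrt\lambda\,\zeta)$ of degree $\lfloor L^2/16\rfloor$. By (B.5), the Taylor term of degree $k$ has modulus at most $Ce^{L^2/32}(|\zeta|/L)^k$. Hence
$$|\Pi(\zeta)-\mathcal B(\sqrt\lambda\,\zeta)|\le Ce^{-L^2/32}\qquad(|\zeta|\le L/e).\tag{B.6}$$
If $s=e|\zeta|/L\ge1$, the same estimate gives
$$|\Pi(\zeta)|\le Ce^{L^2/32}s^{L^2/16}\le Ce^{L^2s^2/32}.$$
Since $e^2/32<1/4$, combining the two ranges yields
$$|\Pi(\zeta)|\le Ce^{|\zeta|^2/4}\qquad(\zeta\in\mathbb C^m).\tag{B.7}$$

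The real polynomial $h_0(x)=\mathbb E\,\Pi(x+iN)$ satisfies $|h_0(x)|\le Ce^{|x|^2/4}$ and
$$\int e^{\zeta\cdot x}h_0(x)\gamma(x)\,dx=e^{\zeta^2/2}\,\mathbb E\,\Pi(\zeta+N'+iN)=e^{\zeta^2/2}\,\Pi(\zeta).\tag{B.8}$$
Here $N'$ is an independent copy of $N$, and the last equality is the mean value property.

Let $|x|\le L/6$. On the event $|N|\le L/4$ we have $|x+iN|\le L/e$, so (B.5) and (B.6) apply. By (B.7), the complementary event contributes at most
$$Ce^{L^2/144}\,\mathbb E\big[e^{|N|^2/4};\,|N|>L/4\big]\le Ce^{L^2/144-L^2/128}$$
to $|h_0(x)-1|$. Therefore
$$|h_0(x)-1|\le C\kappa+Ce^{-cL^2}\qquad(|x|\le L/6).$$

Choose a smooth function $0\le\chi\le1$ equal to 1 on $|x|\le L/7$ and to 0 on $|x|\ge L/6$. Let $h$ be the multiple of $1+\chi(h_0-1)$ for which $\int h\gamma=1$. Since $\int h_0\gamma=1$, we have
$$\int(1+|x|^3)\,|h-h_0|\,\gamma\le Ce^{-cL^2}.\tag{B.9}$$
For small $\kappa$ and $\eta$, the function $h$ satisfies the first assertion of the theorem. Let $\nu$ have density $h\gamma$.

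### B.4. The law of the statistic

Let $\bar g$ be the average over rotations of the convolution of $h_0\gamma$ with its reflection. By (B.8), its Fourier transform at radius $r$ is
$$e^{-r^2}\langle\Pi(ir\omega)\Pi(-ir\omega)\rangle .$$
Use (B.4)–(B.6) for $r\le L/e$, and (B.7) for larger $r$. They show that this transform is within $Ce^{-cL^2}$ of $e^{-r^2}$ in $L^1(\mathbb R^m)$. So $\bar g$ is uniformly within $Ce^{-cL^2}$ of the density of $\sqrt2N$.

Both functions are bounded in modulus by $Ce^{-|x|^2/8}$. Splitting at $|x|=L$ shows that their $L^1$ distance is also at most $Ce^{-cL^2}$. Averaging over rotations preserves the law of the norm, so (B.9) gives
$$d_{TV}(\nu)\le Ce^{-cL^2}\le e^{-L}=\eta .$$

### B.5. The coverage errors

We apply Appendix A to $\nu$. Since $h\le2$, the ball in A.2 can be centered at the origin, and conditioning on it changes the moments of order at most three by $O(\eta)$. From now on, $B$, $P$ and $Y$ refer to the truncated and centered law.

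The terms $B_2$ and $B_3$ coincide with those of $\log B$, which are unaffected by centering. By (B.8) and (B.9),
$$B_k=\lambda^{k/2}(\log\mathcal B)_k+O(\eta),\qquad k=2,3.$$
The vector $\zeta_0=(1,i,0,\dots,0)$ satisfies $\zeta_0^2=0$. Hence
$$\mathcal B(t\zeta_0)=1+c_1A_1(0)\,t+2c_2\kappa\,t^2+4c_3\kappa\,t^3,\qquad A_1(0)=O(\kappa^2).$$
It follows that
$$(\log\mathcal B)_2(\zeta_0)=2c_2\kappa+O(\kappa^4),\qquad(\log\mathcal B)_3(\zeta_0)=4c_3\kappa+O(\kappa^3).$$
Fix $\kappa$ small enough, and allow constants to depend on it. Equivalence of norms on polynomials of bounded degree gives
$$\langle B_2^2\rangle\ge c\tau^2,\qquad\langle B_3^2\rangle\ge c\tau^3.\tag{B.10}$$

It remains to show that no translation $Y-b$ removes these terms.

Suppose first that $|b|\ge\tau^{1/4}$. Translating the standard Gaussian by $b$ changes the probability of the unit ball, and that of some half-space, by at least $c\tau^{1/2}$. By (A.4), the law of $Y$ is within $C\tau$ of the Gaussian on convex sets. All three lower bounds follow in this case.

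Now let $|b|\le\tau^{1/4}$, and expand $\psi(\cdot+b)$ in powers of $b$. For $Y=Z_1$, (A.4) gives, uniformly in $\omega$ and $t$,
$$\mathbb P(\omega\cdot(Y-b)\le t)-\Phi(t)=(\omega\cdot b)\,\Phi'(t)+B_2(\omega)\,\Phi''(t)+O(|b|^2+\tau^{3/2}).$$
The functions $\Phi'$ and $\Phi''$ are linearly independent. By (B.10), the supremum of the absolute value is at least $c(|b|+\tau)-C(|b|^2+\tau^{3/2})$, which is at least $c\tau$.

For balls and either choice of $Y$, (A.4)–(A.6) give, uniformly in $r$,
$$\begin{aligned}
\mathbb P(|Y-b|\le r)-\mathbb P(|N|\le r)={}&\frac{|b|^2}{2m}\phi_2(r)+\big\langle P_4-(b\cdot\omega)P_3\big\rangle\phi_4(r)+\langle P_6\rangle\phi_6(r)\\
&+O\big(|b|^4+\tau|b|^2+\tau^{5/2}|b|+\tau^{7/2}\big).
\end{aligned}$$
The remainder is $O(\tau^{1/2}(|b|^2+\tau^3))$. The functions $\phi_2,\phi_4,\phi_6$ are linearly independent, because $\phi_k'(r)$ is $r^{m-1}e^{-r^2/2}$ times a polynomial of degree exactly $k$. The supremum over $r$ of the absolute value is therefore at least
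$$c\Big(|b|^2+\big|\langle P_4-(b\cdot\omega)P_3\rangle\big|+|\langle P_6\rangle|\Big)-C\tau^{7/2}.$$

For the pooled variable, (A.6) and (B.10) give $|\langle P_6\rangle|\ge c\tau^3$, so the supremum is at least $c\tau^3$. For $Y=Z_1$, they give $|\langle P_4\rangle|\ge c\tau^2$, while
$$|\langle(b\cdot\omega)P_3\rangle|\le C|b|\tau^{3/2}\le C\tau^{1/2}(|b|^2+\tau^2).$$
The supremum is then at least $c\tau^2$. Undoing the truncation costs $O(\eta)$, which completes the proof. ∎

## Appendix C. Proof of Corollary 3

For the lower bound, apply Theorem 2 with $a=1/4$, and choose $\eta$ so that $c\tau^j=2\delta$. The joint laws of $M$ copies of $W$ under $\nu$ and under the Gaussian are within $M\eta$ in total variation. A valid test requires $M\eta\ge1/3$.

For the upper bound, choose $\eta$ so that $C\tau^j=\delta$ in Theorem 1. Every alternative then has $d_K(\nu)>\eta$. Accept when the empirical distribution function is uniformly within $\eta/2$ of that of $\chi^2(m)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], each error probability is at most $2e^{-M\eta^2/2}$. Thus $M=\lceil4\eta^{-2}\rceil$ suffices.

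In both cases $1/\eta=\exp\exp(1/\tau)$, which gives the stated bounds. ∎

## Appendix D. Proof of Theorem 4

In this appendix, constants may depend on the fragility model.

### D.1. Prescribing the covariance of one observation

Put $z=(x-\log\alpha_*)/\beta_*$ and
$$g_k=(p/q_*)^2\,\Phi(z)(1-\Phi(z))\,\Phi'(z)^2\,z^k,\qquad k=0,1,2.$$
The three distinct entries of $V(q)$ are nonzero constant multiples of the integrals $\int g_kq_*^2/q$.

The ratio $p/q_*$ extends to a positive, bounded, real analytic function of $z\in\mathbb R$. Hence each $g_k$ is analytic and tends to zero at infinity. A linear combination of the $g_k$ that is constant on $\mathcal X$ must vanish identically, and so it is trivial. The covariance matrix of $(g_0,g_1,g_2)$ under $q_*$ is therefore invertible.

Consider the densities
$$q=q_*\Big(1+\sum_{k=0}^2t_k\Big(g_k-\int g_kq_*\Big)\Big)$$
for small $t\in\mathbb R^3$. At $t=0$, the Jacobian of the three integrals is minus that covariance matrix. By the inverse function theorem, each symmetric matrix $\Sigma$ near the identity corresponds to a density $q^\Sigma$, smooth in $\Sigma$, with two properties. First, $|q^\Sigma/q_*-1|\le C\|\Sigma-I\|$. Second, when $X$ is drawn from $q^\Sigma$, the vector
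$$\xi=-G^{-1/2}\ddot{\mathcal R}^{-1}\,\frac{p(X)}{q^\Sigma(X)}\,\dot\ell_{\theta_*}(X,S)\tag{D.1}$$
has covariance $\Sigma$. This vector is centered and uniformly bounded.

### D.2. A martingale with the required terminal law

Take $h$ from Theorem 2 with $m=2$ and $|h-1|\le a'$, where $a'$ is small. We use Föllmer's process [18] and its associated martingale embedding; see also [19]. Define
$$h_t(x)=\mathbb Eh(x+\sqrt{1-t}\,N),\qquad v(t,x)=\nabla\log h_t(x),\qquad\Lambda(t,x)=I+(1-t)\nabla v(t,x).$$
The functions $v$ and $\Lambda$ are bounded and Lipschitz, because $h$ is smooth, positive and constant outside a compact set. Differentiating the Gaussian kernel gives $(1-t)^{k/2}\|\nabla^kh_t\|_\infty\le Ca'$ for $k=1,2$. Hence $\Lambda$ is symmetric and $\|\Lambda-I\|\le Ca'$.

Let $\mathsf w$ be a planar Brownian motion, and solve
$$dY_t=v(t,Y_t)\,dt+d\mathsf w_t,\qquad Y_0=0 .$$
This is the Doob transform of Brownian motion by $h_t$, so $Y_1$ has density $h\gamma$. The backward heat equation for $h_t$ and Itô's formula give $dv(t,Y_t)=\nabla v\,d\mathsf w_t$. Therefore $d\big(Y_t+(1-t)v(t,Y_t)\big)=\Lambda\,d\mathsf w_t$, and
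$$\int_0^1\Lambda(t,Y_t)\,d\mathsf w_t=Y_1-\mathbb EY_1.\tag{D.2}$$
Let $\nu$ be the law of this centered vector.

### D.3. The sampling rule

Start from $y_0=0$. At step $i$, put $\Lambda_i=\Lambda(\frac{i-1}n,y_{i-1})$ and draw $X_i$ from $q_i=q^{\Lambda_i^2}$. After observing $S_i$, compute $\xi_i$ from (D.1) and set
$$y_i=y_{i-1}+\frac1n\,v\Big(\frac{i-1}n,y_{i-1}\Big)+\frac1{\sqrt n}\,\Lambda_i^{-1}\xi_i .$$
If $a'$ is small enough, independently of $\eta$, this rule is well defined and $|q_i/q_*-1|\le a$.

The Markov chain $\big(i/n,\ y_i,\ n^{-1/2}\sum_{l\le i}\xi_l\big)$ has jumps of size $O(n^{-1/2})$. The conditional means and covariances of its increments are $1/n$ times the drift and the diffusion matrix of $\big(t,\ Y_t,\ \int_0^t\Lambda\,d\mathsf w\big)$. The limiting equation has bounded Lipschitz coefficients, so its martingale problem is well posed. Under these conditions the chain converges in distribution to the diffusion [20, Chapter 7, Theorem 4.1]. By (D.2),
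$$\frac1{\sqrt n}\sum_{i=1}^n\xi_i\ \xrightarrow{\ \mathcal L\ }\ \nu .\tag{D.3}$$

### D.4. The estimator and the criterion

The weights $p/q_i$ are at most $2/\varepsilon$. Let $\varphi_\theta(x,s)$ be bounded and uniformly Lipschitz in $\theta$. Then
$$\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\frac{p(X_i)}{q_i(X_i)}\varphi_\theta(X_i,S_i)-\mathbb E\varphi_\theta(X,S)\Big|\to0\quad\text{in probability}.$$
Indeed, for each $\theta$ the centered summands are bounded martingale differences, and a finite net of $\Theta$ gives uniformity.

Apply this to $\ell_\theta$, to $\ddot\ell_\theta$ and to $(p/q_{\theta,\varepsilon})\dot\ell_\theta\dot\ell_\theta^T$. The minimizer $\theta_*$ is unique, and $\ddot{\mathcal R}=2\,\mathbb E[\dot f_{\theta_*}\dot f_{\theta_*}^T]$ is positive definite. The penalty and its derivatives are $O(1/n)$. It follows that $\widehat\theta_n\to\theta_*$, $\widehat V_n\to V(q_*)$ and $\widehat G_n\to G$ in probability.

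With probability tending to one, $\widehat\theta_n$ is interior and $\dot{\widehat R}_n(\widehat\theta_n)=0$. Taylor's formula then gives
$$\sqrt n\,G^{-1/2}(\widehat\theta_n-\theta_*)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_{\mathbb P}(1).$$
Together with (D.3), this proves the first assertion.

For two independent runs, expanding each gradient at its own minimizer gives
$$\sqrt n\,d_n=2\ddot{\mathcal R}\,\sqrt n\,(\widehat\theta_{n,2}-\widehat\theta_{n,1})+o_{\mathbb P}(1).$$
Hence (1) holds, and $\widehat W_n$ converges in distribution to $\frac12|Z_1-Z_2|^2$, with $Z_1,Z_2$ independent of law $\nu$. Since $\nu$ is a translate of the law in Theorem 2, the other two assertions follow. ∎
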